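# Sharp Limits of the Space-Time Trade-Off for Graph Diffusions with a Constant Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gong and Huang gave sufficient conditions for recovering a $k$-bandlimited initial state and a $k$-bandlimited constant source on a graph from $s$ time steps of random samples. We determine how much a sensor can gain in this problem by staying in place. Stability is measured in the $\ell^2$ norm of the trajectory. When both signals are unknown, fixed sensors have exactly the restricted isometry constant of static sampling. Our main results show that a strong obstruction remains when the initial state is known, provided that the evolution operator has its eigenvalues on the band in $[0,1]$. First, the isometry constant is at least $\sqrt{3s/(4s-2)}>\sqrt3/2$ times the static one, and this factor is optimal. Second, if $k\ge 2m$, then $m$ fixed sensors have condition number at least
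$$(k/m)^{-C}\exp\big(\pi\sqrt{k/(2m)}\big)$$
on every graph and for every $s$. For large $k/m$ and $\log s\ge\pi\sqrt{2k/m}$, node sensors on a suitably weighted path attain this bound up to a power of $k/m$. We also find the optimal exponent for shorter horizons with $\log s\gg\log(k/m)$, and obtain a corresponding minimax bound under Gaussian noise.

## 1. Introduction

Dynamical sampling compensates for a shortage of sensors by reading them repeatedly while the signal evolves [1, 2]. For the homogeneous system $x_{t+1}=Ax_t$ the compensation can be complete. For suitable self-adjoint $A$, one sensor stably recovers arbitrarily many modes [1].

Gong and Huang [8] consider the affine system
$$x_{t+1}=Ax_t+w,\qquad t=0,1,\dots,s-2, \tag{1.1}$$
on a graph, where $x_0$ and $w$ are unknown and $k$-bandlimited. They analyze two regimes:

1. $m$ random nodes are drawn once and read at every time;
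2. new random nodes are drawn at every time.

In regime 1, their Theorem 4 gives a restricted isometry property (RIP) when
$$m\ge \frac{3\nu^{(1)}}{c_{A,k,s}\,\delta^2}\log\frac{4k}{\epsilon}. \tag{1.2}$$
Here $\nu^{(1)}$ is a space-time coherence and $c_{A,k,s}$ is the lower bound of their trajectory map.

We ask how far (1.2) can be lowered. A first answer comes from stationary solutions. Every bandlimited signal is an equilibrium of (1.1) for some bandlimited source, so fixed sensors must solve the static sampling problem. This argument uses an initial state tuned to the source. One might therefore expect the trade-off between space and time to return when $x_0$ is known, or is smoother than $w$.

For diffusions it returns only to a limited extent, which we determine. The table shows the largest bandwidth per fixed sensor that is compatible with condition number $\kappa$, for the best graph and diffusion and an arbitrarily long observation time.

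| Unknown signals | Bandwidth per sensor |
|---|---|
| $x_0$ only | unbounded, for every $\kappa>1$ |
| $w$ only | $(2/\pi^2+o(1))\log^2\kappa$ as $\kappa\to\infty$ |
| $x_0$ and $w$ | $1$ |

### 1.1. Related work

**1.1.1. Random sampling on graphs.** Puy, Tremblay, Gribonval and Vandergheynst [13] proved that $O(k\log k)$ suitably drawn nodes embed the $k$-bandlimited signals. Huang, Needell and Tang [10] extended this to homogeneous diffusions, and [8] treats (1.1). These results are sufficient conditions. Frames generated by homogeneous dynamics in graph Paley–Wiener spaces are studied in [6]. Reza and Faraji [14] give criteria for a temporal record of a given system to replace a spatial array.

**1.1.2. Source recovery.** When $x_0$ is arbitrary and unknown, a source in a $k$-dimensional space needs at least $k$ fixed sensors [4, Corollary 2.13]. If the source ranges over the whole Hilbert space, stable recovery in finite time requires the sensors to form a frame [3, Theorem 3.2]. Our use of stationary solutions, in Theorem 1(i) and in the bound $m\ge k_0$ of Theorem 4, comes from these works.

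With a known initial state there is no such obstruction to uniqueness. For the heat equation in a disc, for instance, two boundary sensors can identify a source [15]. The question is then one of stability.

**1.1.3. Conditioning and rational approximation.** Gramians and Krylov matrices with real spectrum are known to be ill-conditioned [5, 12]. The Zolotarev bounds of Beckermann and Townsend [5] allow a sensor to resolve on the order of $\log s\log\kappa$ modes, so they impose no restriction as $s\to\infty$. Our lower bound is uniform in $s$ and has a sharp constant.

Its analytic ingredient goes back to Newman [11] and Ganelius [7]: a Blaschke product of degree $d$ can make $y^{a}\prod_j|y-y_j|/(y+y_j)$ of order $e^{-\pi\sqrt{ad}}$ on $[0,1]$. The linearly tapered distribution of zeros that we use is also known; see [16]. We show that a constant source leads to the case $a=1/2$, and we prove the finite-horizon estimates that we need.

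### 1.2. Summary of contributions

Except for the first item, the results assume that the eigenvalues of $A$ on the band lie in $[0,1]$.

- **The static rate for regime 1.** The coherence ratio in (1.2) can be replaced by the static coherence (Corollary 3). This removes all dependence on $A$ and $s$. It is an easy consequence of [13] and serves as our baseline.
- **A sharp comparison with static sampling.** Knowing $x_0$ improves the isometry constant of fixed sensors by at most the factor $\sqrt{3s/(4s-2)}$ (Theorem 1). Thus every static lower bound transfers to source recovery.
- **The optimal number of sensors.** For an initial state of any bandwidth $k_0\le k$, we find the best-case number of sensors needed for condition number $\kappa$. The answer is asymptotically exact as $\kappa\to\infty$ with $\log s\gg\log\log\kappa$ (Theorem 4). The lower bound also covers relocated sensors, if each placement is counted.
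- **A root-exponential law.** For $k_0\le m$ and large $k/m$, the best condition number is $\exp(\pi\sqrt{k/(2m)}+O(\log(k/m)))$ once $\log s\ge\pi\sqrt{2k/m}$ (Corollary 5). No estimator avoids this noise amplification (Corollary 6).

The lower bounds hold on every graph. The matching examples are specially weighted paths, and a particular graph may need more sensors.

## 2. Preliminaries, problem setting and notation

### 2.1. Graphs and bandlimited signals

We consider undirected weighted graphs with $n$ nodes, none of them isolated. Let $W$ be the adjacency matrix and $D$ the degree matrix. The normalized Laplacian is
$$L=I-D^{-1/2}WD^{-1/2}=U\Theta U^\top,$$
with eigenvalues $0=\theta_1\le\dots\le\theta_n$ and orthonormal eigenvectors $u_1,\dots,u_n$. Put $U_k=[u_1,\dots,u_k]$. A signal is *$k$-bandlimited* if it lies in $\operatorname{span}(U_k)$, where $\operatorname{span}(U_0)=\{0\}$.

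As in [8], $A=U\operatorname{diag}(\lambda_1,\dots,\lambda_n)U^\top$ with real $\lambda_j$. We call $A$ *diffusive* if $\lambda_1,\dots,\lambda_k\in[0,1]$. Examples are $e^{-\alpha L}$ and $(I+\alpha L)^{-1}$ for $\alpha\ge0$, and $I-L/2$.

### 2.2. Problem setting

Fix $s\ge2$, $k\ge1$ and $0\le k_0\le k$, and write $T=s-1$. Let $\mathcal X_{k_0,k}$ be the space of trajectories $\mathbf x=(x_0,\dots,x_T)$ of (1.1) with $x_0\in\operatorname{span}(U_{k_0})$ and $w\in\operatorname{span}(U_k)$. Its norm is
$$\|\mathbf x\|^2=\sum_{t=0}^T\|x_t\|^2 .$$
A trajectory determines $x_0$ and $w$. The setting of [8] is $k_0=k$, and there $\|\mathbf x\|=\|\pi_{A,s}(x_0,w)\|$. The contribution of a known initial state can be subtracted from the data, so that case is $k_0=0$.

Define the *step responses* on $\{0,\dots,T\}$ by
$$\psi_\lambda(t)=\sum_{l=0}^{t-1}\lambda^l,\qquad \phi_\lambda=\psi_\lambda/\|\psi_\lambda\| .$$
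The trajectories
$$\big(\phi_{\lambda_j}(t)\,u_j\big)_{t=0}^T,\qquad j=1,\dots,k, \tag{2.1}$$
form an orthonormal basis of $\mathcal X_{0,k}$.

**Definition 1.** A *placement* is a pair $(g,I)$, where $g\in\mathbb R^n$ and $I\subset\{0,\dots,T\}$ is a nonempty interval. A *schedule* of $m$ placements $(g_i,I_i)$ has the sampling operator
$$\mathcal S\mathbf x=\big(\langle g_i,x_t\rangle\big)_{1\le i\le m,\ t\in I_i}.$$
Its *condition number* $\kappa$ is the ratio of the extreme singular values of $\mathcal S$ on $\mathcal X_{k_0,k}$, with $\kappa=\infty$ if $\mathcal S$ is not injective there. The sensors are *fixed* if every $I_i$ equals $\{0,\dots,T\}$. They are *node sensors* if every $g_i$ is a standard basis vector.

For fixed sensors, $\mathcal S\mathbf x=(Sx_t)_t$, where $S\in\mathbb R^{m\times n}$ has rows $g_i^\top$. Regime 1 of [8] is the case $g_i=(m\,p(\omega_i))^{-1/2}e_{\omega_i}$, where the nodes $\omega_i$ are drawn independently from a positive probability vector $p$. In regime 2, every reading is a separate placement.

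### 2.3. Notation

The vectors $e_i$ are the standard basis vectors. We write $\|\cdot\|$ for Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\circ$ for the entrywise product, and $B^+$ for the pseudoinverse. Logarithms are natural and $a_+=\max(a,0)$. The letter $C$ denotes positive absolute constants, which may change from line to line.

## 3. Restricted isometry with fixed sensors

### 3.1. Comparison with static sampling

For $S\in\mathbb R^{m\times n}$, put
$$H=U_k^\top S^\top SU_k,\qquad \delta_{\rm st}=\|H-I\| .$$
Thus $\delta_{\rm st}$ is the isometry constant of $S$ on static $k$-bandlimited signals. Let $\delta_{k_0}$ be the least $\delta\ge0$ such that
$$(1-\delta)\|\mathbf x\|^2\le\sum_{t=0}^T\|Sx_t\|^2\le(1+\delta)\|\mathbf x\|^2\qquad\text{for all }\mathbf x\in\mathcal X_{k_0,k}.$$
Finally, set
$$\rho_s=\sqrt{\frac{3s}{4s-2}}>\frac{\sqrt3}{2}.$$

**Theorem 1.** *For every graph, every $S$ and every $s\ge2$, the following hold.*

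*(i) For every $A$, we have $\delta_k=\delta_{\rm st}$.*

*(ii) If $A$ is diffusive, then for every $0\le k_0\le k$,*
$$\rho_s\,\delta_{\rm st}\le\delta_{k_0}\le\delta_{\rm st}.$$

*For each $s$, the lower bound in (ii) is attained by an example with $k_0=0$, $k=2$ and any prescribed $\delta_{\rm st}\in[0,1]$.*

If $m<k$, then $H$ is singular and $\delta_{\rm st}\ge1$. Hence, for diffusive $A$, **an isometry constant of at most $\sqrt3/2$ requires $k$ fixed sensors even when the initial state is known**. No larger threshold works for all $s$.

The reason for (ii) is that all step responses lie in a spherical cap of angular radius less than $15^\circ$.

**Lemma 2.** *There is a unit vector $\zeta\in\mathbb R^{s}$ such that $\langle\phi_\lambda,\zeta\rangle\ge\sqrt{(1+\rho_s)/2}$ for all $\lambda\in[0,1]$.*

### 3.2. Consequences for regime 1

Let $\nu=\max_i\|U_k^\top e_i\|^2/p(i)$ be the static coherence. On a connected graph, the choice $p(i)=\|U_k^\top e_i\|^2/k$ gives $\nu=k$.

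**Corollary 3.** *Consider regime 1, and let $\delta,\epsilon\in(0,1)$.*

*(i) If $m\ge3\nu\delta^{-2}\log(2k/\epsilon)$, then $\delta_k\le\delta$ with probability at least $1-\epsilon$. This implies the RIP of [8, Theorem 4].*

*(ii) We always have $\nu\le\nu^{(1)}/c_{A,k,s}$. If $\lambda_1=1$, then also $\nu^{(1)}/c_{A,k,s}\ge(s-1)(2s-1)/6$.*

*(iii) If $A$ is diffusive, then for every $p$, $s$ and $k_0$,*
$$\mathbb E\,\delta_{k_0}^2\ge\frac{3(k-1)}{4m}.$$

**Remark 1.** The RIP in [8] is weaker than $\delta_k\le\delta$, because it compares the samples only with the extreme singular values of $\pi_{A,s}$. The static rate is still the limit for that inequality in general. Take a graph with $k$ components and $A=e^{-\alpha L}$. The sampled Gram matrix is then the Kronecker product of a fixed $2\times2$ positive definite matrix with $H$, so their inequality is equivalent to $\delta_{\rm st}\le\delta$. In particular, every component must be hit, and the coupon collector bound shows that the factor $\log k$ is necessary.

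## 4. Stable recovery with fewer sensors than modes

We now allow a large condition number $e^E$. Define
$$
\Phi_s(E)=\frac{2}{\pi^2}\int_0^{\log s}\Big(E-\frac z2\Big)_+dz
=\begin{cases}
\dfrac{2}{\pi^2}\Big(E\log s-\dfrac{\log^2s}{4}\Big),&\log s\le 2E,\\[2mm]
\dfrac{2}{\pi^2}E^2,&\log s\ge2E .
\end{cases}
$$

**Theorem 4.** *There is an absolute constant $C$ such that the following hold for all $s\ge2$, $E\ge2$, $m\ge1$ and $0\le k_0\le k$.*

*(i) On any graph and for any diffusive $A$, a schedule of $m$ placements with $\kappa\le e^E$ satisfies*
$$m\ge k_0\qquad\text{and}\qquad \frac km\le\Phi_s(E)+CE\log E .$$

*(ii) Conversely, suppose that*
$$k_0\le m\le k\qquad\text{and}\qquad \frac km\le\Phi_s(E)-CE\log E .$$
*Then there are a weighted path with $2k$ nodes and $m$ fixed node sensors such that, for $A=e^{-L}$,*
$$e^{-E}\|\mathbf x\|\le\|\mathcal S\mathbf x\|\le\|\mathbf x\|\qquad\text{for all }\mathbf x\in\mathcal X_{k_0,k}.$$

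Note that $\Phi_s(E)\ge\pi^{-2}E\min(\log s,2E)$. So, as $E\to\infty$ with $\log s/\log E\to\infty$, the least number of placements over all graphs and diffusions is
$$\max\Big\{k_0,\ \Big\lceil(1+o(1))\frac{k}{\Phi_s(E)}\Big\rceil\Big\},$$
and fixed sensors achieve it. The function $\Phi_s(E)$ stops growing at $s=e^{2E}$. In the best case, observing for more than $\kappa^2$ steps therefore saves no further sensors to leading order.

Let $\kappa^*$ be the infimum of $\kappa$ over all graphs, diffusive operators and schedules of $m$ placements, for given $k_0$, $k$, $m$ and $s$.

**Corollary 5.** *Let $r=k/m\ge2$ and $k_0\le m$.*

*(i) For every $s\ge2$, we have $\kappa^*\ge r^{-C}\exp\big(\pi\sqrt{r/2}\big)$.*

*(ii) Put $\ell=\min\{\log s,\pi\sqrt{2r}\}$. If $\ell\ge C\log r$, then*
$$\log\kappa^*=\Big(\frac{\pi^2r}{2\ell}+\frac\ell4\Big)\Big(1+O\Big(\frac{\log r}{\ell}\Big)\Big).$$
*In particular, $\log\kappa^*=\pi\sqrt{r/2}+O(\log r)$ for large $r$ and $\log s\ge\pi\sqrt{2r}$.*

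The condition number refers to weights that are constant during each placement, as in [8]. The next statement shows that time-dependent weights and nonlinear decoders do not remove the instability.

**Corollary 6.** *Let $A$ be diffusive and $r=k/m\ge2$. Suppose that $m$ placements of node sensors are read with independent $\mathcal N(0,\sigma^2)$ errors. For every graph, every $s$ and every estimator $\hat{\mathbf x}$,*
$$\sup_{\mathbf x\in\mathcal X_{k_0,k}}\mathbb E\|\hat{\mathbf x}-\mathbf x\|^2\ \ge\ \sigma^2k\;r^{-C}e^{\pi\sqrt{2r}} .$$
*If $r\ge C$, $k_0\le m$ and $\log s\ge\pi\sqrt{2r}$, then least squares with $m$ fixed node sensors on a suitably weighted path, with $A=e^{-L}$, has risk at most $\sigma^2k\,r^{C}e^{\pi\sqrt{2r}}$.*

For comparison, observing every node at every time gives risk $\sigma^2(k+k_0)$.

Theorem 4 rests on two complementary facts about step responses. The first bounds their approximate dimension.

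**Lemma 7.** *Let $E\ge2$ and let $I\subset\{0,\dots,T\}$ be an interval. There is a subspace $V\subset\mathbb R^I$ containing the constants, with $\dim V\le\Phi_s(E)+CE\log E$, such that*
$$\operatorname{dist}(\psi_\lambda|_I,V)\le E^Ce^{-E}\,\|\psi_\lambda|_I\|\qquad\text{for all }\lambda\in[0,1].$$

The second gives almost as many quantitatively independent responses.

**Lemma 8.** *Let $E\ge2$. There are an integer $d\ge0$ with $\Phi_s(E)-CE\log E\le d\le E^2$ and distinct $\mu_1,\dots,\mu_d\in[\frac12,1)$ such that*
$$\big(\|P\|^2+\|c\|^2\big)^{1/2}\le E^Ce^{E}\,\Big\|P+\sum_{j=1}^dc_j\phi_{\mu_j}\Big\|$$
*for every $c\in\mathbb R^d$ and every polynomial $P$ of degree at most one. Norms of functions are taken over $\{0,\dots,T\}$.*

## 5. Examples

The following form of the classical inverse spectral theorem for Jacobi matrices realizes a prescribed spectrum on a graph.

**Lemma 9.** *Let $\mu_0=1,\mu_1,\dots,\mu_{b-1}$ be distinct points of $[\frac12,1]$. There is a weighted path with $2b$ nodes whose normalized Laplacian has the eigenvalues $-\log\mu_j$ and $2+\log\mu_j$. Its unit eigenvectors can all be chosen to equal $(2b)^{-1/2}$ at the first node.*

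**Example 1 (no source).** Theorem 1 has no analogue for homogeneous dynamics. Apply Lemma 9 with $b=k$ and $\mu_j=(1-y_j)/(1+y_j)$, where $y_j=R^{-j}$ for $1\le j<k$ and $R\ge3$. Let $A=e^{-L}$.

In $\ell^2(\mathbb N_0)$, the sequences $(\mu_i^t)$ and $(\mu_j^t)$ have normalized inner product
$$\frac{2\sqrt{y_iy_j}}{y_i+y_j}\le2R^{-|i-j|/2}.$$
The normalized constant sequence becomes orthogonal to each of them as $s\to\infty$. Take $R$ large and then $s$ large. The single sensor $\sqrt{2k}\,e_1$ then has an arbitrarily small isometry constant on trajectories with $w=0$. This is a finite version of the phenomenon in [1]. For a constant source on the same graph, Corollary 5 gives $\kappa\ge k^{-C}e^{\pi\sqrt{k/2}}$.

**Example 2 (expanding dynamics).** Some restriction on the spectrum is needed when $k_0=0$. On the path of Example 1, take $A=e^{L}$. For $j\ge1$, the time reversal of $\phi_{1/\mu_j}$ converges as $s\to\infty$ to the normalized sequence $(\mu_j^t)$, and $\phi_1$ becomes orthogonal to these. So one sensor makes $\delta_0$ arbitrarily small.

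**Remark 2 (negative eigenvalues).** If we only assume $\lambda_1,\dots,\lambda_k\in[-1,1]$, then Theorem 4(i) holds with $2\Phi_s(E)$ in place of $\Phi_s(E)$. The proof is in the appendix. We do not claim that this variant is sharp.

## Appendix A. Proofs

### Proof of Lemma 2

All step responses vanish at $t=0$, so we work on $\{1,\dots,T\}$. Let $a=\phi_0$ and $b=\phi_1$. These are the normalizations of $(1,\dots,1)$ and $(1,2,\dots,T)$, and
$$\langle a,b\rangle=\sqrt{\frac{3(T+1)}{2(2T+1)}}=\rho_s=:\rho .$$
With $\zeta=(a+b)/\sqrt{2+2\rho}$, the claim is that $f=\psi_\lambda$ satisfies
$$\langle f,a+b\rangle\ge(1+\rho)\|f\| . \tag{A.1}$$
This is trivial for $T=1$, so let $T\ge2$.

The increments $\lambda^{t-1}$ of $\psi_\lambda$ are nonnegative and nonincreasing. Hence $\psi_\lambda$ is a nonnegative combination of the functions $f_\tau(t)=\min(t/\tau,1)$, $\tau=1,\dots,T$. By the triangle inequality, it suffices to prove (A.1) for these.

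For integers $1\le\tau\le T+1$, direct summation gives
$$\langle f_\tau,a+b\rangle=F(\tau):=\frac{T-(\tau-1)/2}{\sqrt T}+\frac{3T(T+1)+1-\tau^2}{6\|\psi_1\|},$$
$$\|f_\tau\|^2=Z(\tau):=T+\frac12-\frac{2\tau}3+\frac1{6\tau}.$$
The function
$$Q(\tau)=\tau\big(F(\tau)^2-(1+\rho)^2Z(\tau)\big)$$
is a polynomial of degree five with positive leading coefficient. It vanishes at $1$, $T$ and $T+1$, because $f_1$ is a multiple of $a$, while $f_T$ and $f_{T+1}$ are multiples of $b$.

We locate the other two zeros. Since $F(-1)>0$, there is $\tau_0<-1$ with $F(\tau_0)=0$. There $Z(\tau_0)>0$, so $Q(\tau_0)>0$. On the other hand, $Q(0)=-(1+\rho)^2/6<0$, and $Q(\tau)\to-\infty$ as $\tau\to-\infty$. The remaining zeros are therefore both negative, and $Q\ge0$ on $[1,T]$. Since $\langle f_\tau,a+b\rangle>0$, (A.1) follows. ∎

### Proof of Theorem 1

Each state $x_t$ is $k$-bandlimited. Summing the static inequality over $t$, and using that the trajectory spaces are nested, gives
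$$\delta_0\le\delta_{k_0}\le\delta_k\le\delta_{\rm st}.$$
For $x\in\operatorname{span}(U_k)$, the choice $x_0=x$ and $w=(I-A)x$ gives the constant trajectory $x_t=x$. Hence $\delta_k\ge\delta_{\rm st}$, which proves (i).

For (ii), put $K_{ij}=\langle\phi_{\lambda_i},\phi_{\lambda_j}\rangle$ and $X=H-I$. In the basis (2.1), the Gram matrix of $\mathcal S$ is $H\circ K$. Since $K$ has unit diagonal,
$$\delta_0=\|X\circ K\| .$$
Write $\rho=\rho_s$. By Lemma 2, we have $\phi_{\lambda_j}=c_j(\zeta+\xi_j)$, where $\xi_j\perp\zeta$ and
$$c_j^{-2}\le\frac2{1+\rho},\qquad\|\xi_j\|^2=c_j^{-2}-1\le\frac{1-\rho}{1+\rho}.$$
Let $\Xi$ be the Gram matrix of the $\xi_j$, and let $\Gamma=\operatorname{diag}(c_j^{-1})$. Then
$$\Gamma(X\circ K)\Gamma=X+X\circ\Xi .$$
Schur's inequality states that $\|X\circ\Xi\|\le\|X\|\max_j\Xi_{jj}$ for positive semidefinite $\Xi$ [9, Section 5.5]. Therefore
$$\frac{2}{1+\rho}\,\delta_0\ge\|X+X\circ\Xi\|\ge\Big(1-\frac{1-\rho}{1+\rho}\Big)\|X\|=\frac{2\rho}{1+\rho}\,\delta_{\rm st}.$$

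For equality, take the graph with one edge and $A=I-L/2$, so that $(\lambda_1,\lambda_2)=(1,0)$. For $h\in[0,1]$, let $S=\operatorname{diag}(\sqrt{1+h},\sqrt{1-h})$. Then $X$ has zero diagonal and off-diagonal entries of modulus $h$, and $K_{12}=\rho_s$. Thus $\delta_{\rm st}=h$ and $\delta_0=\rho_sh$. When $h=1$, only one sensor is used. ∎

### Proof of Corollary 3

(i) By [13, Theorem 2.2], the stated condition on $m$ gives $\delta_{\rm st}\le\delta$ with probability at least $1-\epsilon$. Apply Theorem 1(i). The RIP of [8] follows from their Theorem 2, which says that
$$c_{A,k,s}\|(x_0,w)\|^2\le\|\mathbf x\|^2\le C_{A,k,s}\|(x_0,w)\|^2 .$$

(ii) By its definition in [8], $\nu^{(1)}$ is the least constant such that
$$\sum_tx_t(i)^2\le\nu^{(1)}p(i)\,\|(x_0,w)\|^2$$
for all nodes $i$ and all $\mathbf x\in\mathcal X_{k,k}$. Hence
$$\sum_tx_t(i)^2\le\frac{\nu^{(1)}}{c_{A,k,s}}\,p(i)\,\|\mathbf x\|^2 .$$
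The constant trajectory $x_t=U_kU_k^\top e_i$ now gives $\nu\le\nu^{(1)}/c_{A,k,s}$.

Suppose that $\lambda_1=1$. The trajectory $x_t=u_1$ shows that $c_{A,k,s}\le s$. Using the trajectory $x_t=tu_1$ and summing over $i$ shows that $\nu^{(1)}\ge\sum_{t<s}t^2$. Dividing gives the claim.

(iii) The matrix $H$ is the average of $m$ independent copies of $vv^\top$, where $v=U_k^\top e_\omega/\sqrt{p(\omega)}$ and $\mathbb E\,vv^\top=I$. Thus
$$k\,\mathbb E\,\delta_{\rm st}^2\ge\mathbb E\|H-I\|_F^2=\frac{\mathbb E\|v\|^4-k}{m}\ge\frac{k^2-k}{m}.$$
Apply Theorem 1(ii). ∎

### Preparation for Lemmas 7 and 8

For $z\in\mathbb R$, put
$$y=\frac{e^z}{T},\qquad\mu(z)=\frac{1-y}{1+y}\in(-1,1),\qquad\chi_z=\big(\mu(z)^t\big)_{t\ge0}\in\ell^2(\mathbb N_0).$$
Then $\|\chi_z\|^2=(1+y)^2/(4y)$. For $z\le\log T$ we therefore have
$$\tfrac12\sqrt T\,e^{-z/2}\le\|\chi_z\|\le\sqrt T\,e^{-z/2},\qquad0\le\mu(z)\le e^{-2y},\qquad1-\mu(z)\le2y. \tag{A.2}$$

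Let $G(v)=\log\coth(|v|/2)$. This function is even, decreases in $|v|$, and satisfies $G(v)\le\log(1+2/|v|)$. The expansion $G(v)=2\sum_{j\text{ odd}}e^{-j|v|}/j$ gives
$$\int_{\mathbb R}G=\frac{\pi^2}2,\qquad\int_{\mathbb R}|v|G(v)\,dv<\infty,\qquad\int_{|v|>\log E}G\le\frac CE\quad(E\ge2). \tag{A.3}$$

A direct calculation shows that
$$\frac{|\mu(z)-\mu(z')|}{1-\mu(z)\mu(z')}=e^{-G(z-z')}.$$
Cauchy's determinant formula, applied to the Gram matrix $[1/(1-\mu_i\mu_j)]$, then gives the classical identity
$$\operatorname{dist}\big(\chi_z,\operatorname{span}\{\chi_{z_j}\}_j\big)=\|\chi_z\|\exp\Big(-\sum_jG(z-z_j)\Big) \tag{A.4}$$
for distinct $z_j$.

We choose the $z_j$ by discretizing a density.

**Lemma 10.** *Let $E\ge2$, and let $\varrho:\mathbb R\to[0,E]$ be measurable with compact support. Put $R(z)=\int_{-\infty}^z\varrho$ and $d=\lfloor\int\varrho\rfloor$, and let $z_j=\min\{z:R(z)=j\}$ for $1\le j\le d$. Then*
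$$\sum_jG(z-z_j)\ge(G*\varrho)(z)-C\log E\qquad(z\in\mathbb R), \tag{A.5}$$
$$\sum_{j\ne i}G(z_i-z_j)\le(G*\varrho)(z_i)+C\log E\qquad(1\le i\le d). \tag{A.6}$$

*Proof.* Let $G_E=\min(G,G(1/E))$. Its total variation is $2G(1/E)\le C\log E$. The counting function of the $z_j$ is $\lfloor R\rfloor$, which differs from $R$ by at most one. Integration by parts gives
$$\Big|\sum_jG_E(z-z_j)-(G_E*\varrho)(z)\Big|\le C\log E .$$
Moreover,
$$0\le(G-G_E)*\varrho\le E\int_{|v|\le1/E}G\le C\log E .$$
Now (A.5) follows from $G\ge G_E$. Since $\varrho\le E$, distinct nodes are at least $1/E$ apart. Hence $G(z_i-z_j)=G_E(z_i-z_j)$ for $j\ne i$, and (A.6) follows. ∎

### Proof of Lemma 7

*Step 1: reduction to a full interval.* The case $|I|=1$ is trivial. Let $I=\{t_0,\dots,t_0+T'\}$ with $T'\ge1$. We have
$$\psi_\lambda(t_0+t)=\psi_\lambda(t_0)+\lambda^{t_0}\psi_\lambda(t),$$
and both terms on the right are nonnegative. So a space that contains the constants and works on $\{0,\dots,T'\}$ also works, after translation, on $I$. Since $\Phi_s$ increases with $s$, we may assume that $I=\{0,\dots,T\}$.

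*Step 2: the subspace.* Apply Lemma 10 to
$$\varrho(z)=\frac2{\pi^2}\Big(E-\frac z2\Big)_+\mathbf 1_{[-\log E,\ \log T+\log E]}(z).$$
This gives at most $\Phi_s(E)+CE\log E$ nodes $z_j$. Let $V$ be spanned by the restrictions of the $\chi_{z_j}$ and by the polynomials of degree at most $\lceil E\rceil$. Its dimension is as claimed.

Let $0\le z\le\log T$. By convexity, $\varrho(z+v)+\varrho(z-v)\ge2\varrho(z)$ for $|v|\le\log E$. Together with (A.3), this gives $(G*\varrho)(z)\ge E-z/2-C$. Hence (A.2), (A.4) and (A.5) yield
$$\operatorname{dist}(\chi_z|_I,V)\le\sqrt T\,E^Ce^{-E}\qquad(0\le z\le\log T). \tag{A.7}$$

Now write $\lambda=(1-y)/(1+y)$ with $y\in[0,1]$. By concavity,
$$\psi_\lambda(t)\ge\frac tT\,\psi_\lambda(T)\qquad(0\le t\le T). \tag{A.8}$$

*Step 3: the case $y\ge1/T$.* Here $\lambda=\mu(z)$ with $0\le z\le\log T$, and $(1-\lambda)\psi_\lambda=1-\chi_z$ on $I$. By (A.8) and (A.2),
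$$(1-\lambda)\|\psi_\lambda\|\ge(1-\lambda^T)\sqrt{T/3}\ge(1-e^{-2})\sqrt{T/3}.$$
The claim follows from (A.7).

*Step 4: the case $y<1/T$.* Here $1-\lambda\le2/T$. In the expansion
$$\psi_\lambda(t)=\sum_{l\ge1}\binom tl(\lambda-1)^{l-1},$$
the terms with $l\le\lceil E\rceil$ belong to $V$. The remaining terms contribute at most
$$t\sum_{l>\lceil E\rceil}\frac{2^{l-1}}{l!}\le Ce^{-E}\,t .$$
For $y>0$, we also have
$$\psi_\lambda(T)\ge\frac{1-e^{-2yT}}{2y}\ge\frac{1-e^{-2}}2\,T,$$
and the resulting bound clearly holds for $y=0$. By (A.8), the remainder is at most $Ce^{-E}\psi_\lambda(t)$ at every $t$. ∎

### Proof of Lemma 8

Let $M\ge4$ be an absolute constant, to be chosen below. Apply Lemma 10 to
$$\varrho(z)=\frac2{\pi^2}\Big(E-\frac z2\Big)_+\mathbf 1_{[\log(ME),\ \log(T/3)]}(z),$$
which is zero if the interval is empty. Once $M$ is fixed, the number of nodes satisfies $\Phi_s(E)-CE\log E\le d\le E^2$.

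There is nothing more to prove if $d=0$. Otherwise $T\ge3ME$, and
$$\log(ME)\le z_j\le\min\{2E,\log(T/3)\}.$$
In particular, $\mu_j:=\mu(z_j)$ lies in $[\frac12,1)$.

*Step 1: independence on the infinite time axis.* For all $v$,
$$\varrho(z_i+v)\le\frac2{\pi^2}\Big(E-\frac{z_i}2+\frac{|v|}2\Big).$$
So (A.3) gives $(G*\varrho)(z_i)\le E-z_i/2+C$.

Let $h=\sum_j\beta_j\chi_{z_j}$. Its norm is at least $|\beta_i|$ times the distance from $\chi_{z_i}$ to the span of the other $\chi_{z_j}$. By (A.2), (A.4) and (A.6),
$$\|h\|_{\ell^2(\mathbb N_0)}\ge\sqrt T\,E^{-C_0}e^{-E}\|\beta\|_\infty,$$
where the absolute constant $C_0$ does not depend on $M$.

*Step 2: truncation.* Put $q=\lfloor T/3\rfloor\ge T/4$. By (A.2), $\mu_j^q\le e^{-ME/2}$. The part of $h$ on $\{t\ge q\}$ therefore has norm at most
$$E^2e^{-ME/2}\sqrt T\,\|\beta\|_\infty .$$
Fix $M$ so large that $E^2e^{-ME/2}\le\frac12E^{-C_0}e^{-E}$ for all $E\ge2$. Then
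$$\|h\|_{\ell^2(\{0,\dots,q-1\})}\ge\tfrac12\sqrt T\,E^{-C_0}e^{-E}\|\beta\|_\infty. \tag{A.9}$$

*Step 3: removing the polynomial.* Let $f=P+\sum_jc_j\phi_{\mu_j}$. For $0\le t<q$,
$$f(t)-2f(t+q)+f(t+2q)=\sum_j\beta_j\mu_j^t,\qquad\beta_j=-\frac{(1-\mu_j^q)^2\,c_j}{(1-\mu_j)\|\psi_{\mu_j}\|}.$$
The left side has norm at most $4\|f\|$. Since $(1-\mu_j)\|\psi_{\mu_j}\|\le\sqrt T$ and $\mu_j^q\le\frac12$, we have $|\beta_j|\ge|c_j|/(4\sqrt T)$. Thus (A.9) gives
$$\|c\|_\infty\le32E^{C_0}e^E\|f\| .$$
Finally, $\|c\|\le E\|c\|_\infty$ and $\|P\|\le\|f\|+E^2\|c\|_\infty$. ∎

### Proof of Lemma 9

Consider the uniform probability measure on the $2b$ distinct points $\pm(1+\log\mu_j)$. Let $J$ be the Jacobi matrix of its orthonormal polynomials. This is a symmetric tridiagonal $2b\times2b$ matrix with positive off-diagonal entries, whose spectral measure at $e_1$ is the given measure. Its diagonal vanishes because the measure is symmetric.

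The largest eigenvalue of $J$ is $1$. By the Perron–Frobenius theorem, $J\varphi=\varphi$ for a vector $\varphi$ with positive entries. Give the edge $\{i,i+1\}$ the weight $\varphi_iJ_{i,i+1}\varphi_{i+1}$. Node $i$ then has degree $\varphi_i^2$, so $L=I-J$. The squared first coordinates of the unit eigenvectors are the masses of the spectral measure, and these all equal $1/(2b)$. ∎

### Proof of Theorem 4

We use the bound $0\le\Phi_s'(E)\le4E/\pi^2$. It shows that changing $E$ by $O(\log E)$ changes $\Phi_s(E)$ by $O(E\log E)$.

*(i)* If $m<k_0$, then some nonzero $x\in\operatorname{span}(U_{k_0})$ is orthogonal to all $g_i$. The constant trajectory $x_t=x$ belongs to $\mathcal X_{k_0,k}$ and has zero samples. So $m\ge k_0$.

Let $B$ be the matrix of $\mathcal S$ on $\mathcal X_{0,k}$ in the basis (2.1). Its $j$th column consists of the blocks
$$\langle g_i,u_j\rangle\,\phi_{\lambda_j}|_{I_i},\qquad i=1,\dots,m.$$
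The matrix $B$ is injective. Define
$$\bar\kappa=\frac1k\|B\|_F\|B^+\|_F,\qquad\text{so that}\quad1\le\bar\kappa\le\kappa .$$
The rest of the argument uses only $\bar\kappa\le e^E$.

Apply Lemma 7 with $E+C_1\log E$ in place of $E$, where $C_1$ is a large absolute constant. For each $I_i$ we obtain a space $V_i$ of dimension at most
$$d:=\Phi_s(E)+CE\log E,$$
with relative approximation error at most $\varepsilon=e^{-E}/(2E)$. Let $\Pi$ be the orthogonal projection onto $\bigoplus_iV_i$. Then
$$\operatorname{rank}\Pi\le md,\qquad\|(I-\Pi)B\|_F\le\varepsilon\|B\|_F .$$
Since $BB^+$ is also an orthogonal projection,
$$k=\operatorname{tr}(B^+B)=\operatorname{tr}(\Pi BB^+)+\operatorname{tr}\big(B^+(I-\Pi)B\big)\le md+\varepsilon k\bar\kappa\le md+\frac kE. \tag{A.10}$$
Thus $k/m\le d(1+2/E)$. As $d\le CE^2$, this proves (i).

*(ii)* Take $\mu_1,\dots,\mu_d$ from Lemma 8, and suppose first that $m\le k\le m(d+1)$. Write $k=b_1+\dots+b_m$ with $1\le b_i\le d+1$. For each $i$, take the path of Lemma 9 for the points $1,\mu_1,\dots,\mu_{b_i-1}$, and place a sensor at its first node.

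The disjoint union of these paths has $2k$ nodes. Its eigenvalues satisfy
$$\theta_m=0<\theta_{m+1},\qquad\theta_k\le\log2<1<\theta_{k+1}.$$
For $A=e^{-L}$, the part of a trajectory in $\mathcal X_{m,k}$ on the $i$th path has the form
$$P(t)\,v_0+\sum_{j=1}^{b_i-1}c_j\phi_{\mu_j}(t)\,v_j .$$
Here $P$ has degree at most one, and $v_j$ is the unit eigenvector for the eigenvalue $-\log\mu_j$. This part has squared norm $\|P\|^2+\|c\|^2$, and the sensor reads
$$(2b_i)^{-1/2}\Big(P+\sum_jc_j\phi_{\mu_j}\Big).$$
Since $b_i\le E^2+1$, Lemma 8 gives
$$\|\mathcal S\mathbf x\|\ge E^{-C}e^{-E}\|\mathbf x\|\qquad(\mathbf x\in\mathcal X_{m,k}). \tag{A.11}$$

Now join the paths end to end by edges of weight $\eta>0$. The matrices $L$ and $A$ depend continuously on $\eta$. Because of the two spectral gaps, the projections onto $\operatorname{span}(U_m)$ and $\operatorname{span}(U_k)$ are continuous at $\eta=0$. The map $(x_0,w)\mapsto\mathbf x$ is injective, so the subspace $\mathcal X_{m,k}$ is continuous there too. For small $\eta$, (A.11) therefore holds on the connected path with the loss of a factor two.

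The bound passes to $\mathcal X_{k_0,k}\subset\mathcal X_{m,k}$. The upper bound $\|\mathcal S\mathbf x\|\le\|\mathbf x\|$ holds because the sensors occupy distinct nodes.

Finally, run this construction with $E-C_2\log E$ in place of $E$, where $C_2$ is large enough to absorb the power of $E$ in (A.11). This changes the lower bound on $d$ by $O(E\log E)$. The substitution is admissible unless $E-C_2\log E<2$. In that case $E$ is bounded, and the hypothesis of (ii) cannot hold if $C$ is large enough. ∎

### Proof of Corollary 5

(i) Let $E=\max(2,\log\bar\kappa)$ and $E_1=\pi\sqrt{r/2}$. The proof of Theorem 4(i) and the bound $\Phi_s(E)\le2E^2/\pi^2$ give
$$E_1^2-E^2\le CE\log E .$$
If $E<E_1$, it follows that $E_1-E\le C\log E\le C\log r$. In either case,
$$\kappa\ge\bar\kappa\ge r^{-C}e^{\pi\sqrt{r/2}}. \tag{A.12}$$

(ii) Put $E_0=\pi^2r/(2\ell)+\ell/4$. Then $\Phi_s(E_0)=r$ and $\ell/2\le E_0\le\pi^2r/\ell$. By the hypothesis on $\ell$, we may assume that $4\le E_0\le r$.

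For $E_0/2\le E\le2E_0$, the error term in Theorem 4 is at most $C_3\,r\log r/\ell$, with $C_3$ absolute. Let $\eta=2C_3\log r/\ell$, which is at most $\frac12$ by hypothesis. Since $\Phi_s$ is convex and $\Phi_s(0)=0$,
$$\Phi_s\big((1-\eta)E_0\big)\le(1-\eta)r,\qquad\Phi_s\big((1+\eta)E_0\big)\ge(1+\eta)r .$$
The two parts of Theorem 4 now give $(1-\eta)E_0\le\log\kappa^*\le(1+\eta)E_0$. ∎

### Proof of Corollary 6

For the lower bound, restrict to $\mathcal X_{0,k}$ and let $B$ be as above. Put the prior $\mathcal N(0,\tau^2I)$ on the coefficients in the basis (2.1). The Bayes risk is
$$\operatorname{tr}\big(\sigma^{-2}B^\top B+\tau^{-2}I\big)^{-1}.$$
Letting $\tau\to\infty$ shows that the minimax risk is at least $\sigma^2\|B^+\|_F^2$, and that it is infinite if $B$ is not injective.

For node sensors,
$$\|B\|_F^2\le\sum_{i=1}^m\|U_k^\top g_i\|^2\le m .$$
Hence $\|B^+\|_F^2\ge k^2\bar\kappa^2/m\ge k\bar\kappa^2$, and (A.12) gives the lower bound.

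For the upper bound, use Theorem 4(ii) with $E=\pi\sqrt{r/2}+O(\log r)$, as in the proof of Corollary 5(ii). Least squares then has risk at most $\sigma^2(k+k_0)e^{2E}$. ∎

### Proof of Remark 2

Intervals with one point are trivial. Let $I=\{t_0,\dots,t_0+T'\}$ with $T'\ge1$, and let $V$ be the space of Lemma 7 for $\{0,\dots,T'\}$, with relative error $\varepsilon$. For $\lambda\in[-1,0)$,
$$(1-\lambda)\psi_\lambda(t_0+t)=1-\lambda^{t_0}(-1)^t|\lambda|^t .$$
The sequence $|\lambda|^t=1-(1-|\lambda|)\psi_{|\lambda|}(t)$ is within $\varepsilon\sqrt{T'}$ of $V$. The left side above is at least $1$ whenever $t_0+t$ is odd, so its norm is at least $\sqrt{T'/2}$.

Thus $V+(-1)^tV$, translated to $I$, approximates $\psi_\lambda|_I$ for every $\lambda\in[-1,1]$ with relative error at most $\sqrt2\,\varepsilon$. Now (A.10) holds with $2d$ in place of $d$. ∎
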